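# Dropout Biases the Treatment Effect in the Deep Partially Linear Cox Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The deep partially linear Cox model is fitted in practice with dropout, which perturbs the network but not the treatment coefficient. We show that dropout nevertheless biases this coefficient, and we compute the bias. For fully connected networks with fewer than $\sqrt n$ weights and almost every choice of layer widths, the estimation error is asymptotic to $\rho B/m$. Here $m$ is the width of the last hidden layer, $\rho$ is the odds of dropping one of its units, and $B$ is an explicit functional of the least favorable direction. Neither the depth nor the other dropout rates enter. The error dominates $n^{-1/2}$, and it occurs even in randomized trials. We also show that, for the sparse networks of the existing efficiency theory, every local maximizer of the dropout criterion can reject a true null hypothesis with probability tending to one. The proofs identify the penalty induced by dropout in a deep ReLU network, with its sharp constant, and recover a missing score equation by averaging over widths.

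*Key words and phrases.* Censored data, dropout, neural network, partial likelihood, regularization bias.

## 1. Introduction

Neural networks are now a common way of adjusting for covariates when a low-dimensional effect is of interest. For right-censored data, Zhong, Mueller and Wang (2022), hereafter ZMW, proposed fitting a deep ReLU network to the function $g_0$ in the partially linear Cox model (Sasieni (1992), Huang (1999))

$$\lambda(t\mid Z,X)=\lambda_0(t)\exp\{\theta_0^\top Z+g_0(X)\}.\tag{1}$$

They take $g_0$ in a composite smoothness class of Schmidt-Hieber (2020), with estimation rate $\gamma_n$. Their main theorem states that the maximum partial likelihood estimator of $\theta_0$ is asymptotically normal and efficient when $n\gamma_n^4\to0$.

The estimator that they compute differs from the one that they analyze. It is trained with dropout (Srivastava et al. (2014)), which ZMW, in their Section 4.1, regard as a tuning device for $g$ that does not involve $\theta$. Is the estimate of $\theta_0$ in fact unaffected?

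It is not. Let $m$ be the width of the last hidden layer and $\rho$ its dropout odds. Our main result is

$$m(\hat\theta-\theta_0)\xrightarrow{p}\rho\,I^{-1}\mathbb E\{\Delta\,\omega(X)\,g_*(X)\}.\tag{2}$$

Here $I$ is the efficient information, $g_*$ is the least favorable direction, and $\omega$ is an explicit piecewise linear function of $g_0$. Fully connected networks attain the rate $\gamma_n$ at width $m\asymp\sqrt n\gamma_n$ (Kohler and Langer (2021)). At that width, under the condition $n\gamma_n^4\to0$, the bias in (2) is of the order of $1/\gamma_n$ standard errors.

That dropout acts as a penalty is well known. Wager, Wang and Liang (2013) derived the penalty for generalized linear models. Mianjy and Arora (2019) determined it for deep linear networks, where a scalar output leads to a ridge penalty on the fitted values. Arora et al. (2021) treated one hidden ReLU layer and observed that the penalty favors equal contributions from the units; our Lemma 2 builds on that observation. For deep ReLU networks, Helmbold and Long (2018) showed that the penalty can behave very differently from weight decay. Approximation by dropout networks was studied by Foong et al. (2020), Manita et al. (2022) and, with rates for edge dropout, Yao (2026). Chizat, Marion and Yesbay (2025) showed that, at a fixed dropout rate, the penalty disappears from the infinite-width dynamics of two-layer networks. Inference, however, is sensitive to effects that vanish more slowly than $n^{-1/2}$.

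On the statistical side, recent work on deep Cox models accounts for mini-batches (Zeng et al. (2024)) and optimization error (Ghosal, Meng and Li (2026)). Dropout has been examined numerically, for example by Farrell, Liang and Misra (2021) and Meng and Li (2025). We know of no earlier limit theorem for a semiparametric coefficient fitted jointly with a dropout network.

Two difficulties arise. First, the penalty must be identified with its sharp constant. Noise in the early layers can be removed by redundancy, as in von Neumann (1956). But the natural way of converting the resulting bits to a real number lets the penultimate layer add variance of the same order as the last. We cancel that variance with a vanishing fraction of the last-layer units.

Second, this determines the penalty only up to about $m^{-3/2}$, while locating a maximizer to within $o(1/m)$ requires accuracy $o(m^{-2})$. Nor can one differentiate in the direction $g_*$, because a class of networks is not a linear space. We show instead that, whenever the penalized score equation fails, a slightly wider network gains an amount of order $m^{-2}$ beyond what its width explains. Such gains telescope, so they can occur at few widths. The step resembles the greedy mixing of Jones (1992), and the averaging is in the spirit of the monotonicity argument of Struwe (1988).

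Section 2 defines the estimator and Section 3 states the results. Section 4 evaluates the sign of the bias in two designs. Section 5 discusses the scope of the results. Proofs are in Section 6 and the Appendix.

## 2. Methodology

**2.1. Dropout networks.** Let $\sigma(x)=\max(x,0)$. A network with hidden widths $\boldsymbol p=(p_1,\dots,p_K)$ computes

$$h_0=x,\qquad h_k=\zeta_k\odot\sigma(W_{k-1}h_{k-1}+v_{k-1}),\qquad G(x,\zeta)=W_Kh_K+v_K\in\mathbb R.$$

The entries of the masks are independent. Those of $\zeta_k$ equal $1/\pi_k$ with probability $\pi_k$ and zero otherwise. Throughout, $\pi_k\ge\underline\pi$ for a constant $\underline\pi>0$, and $\pi_K$ does not depend on $n$. We write

$$m=p_K,\qquad \rho=(1-\pi_K)/\pi_K.$$

Let $\mathcal G(\boldsymbol p)$ be the class of such networks with all parameters in $[-1,1]$ and with $|G(x,\zeta)|\le D$ for all $x\in[0,1]^r$ and all possible masks. With $E_\zeta$ denoting expectation over masks, put

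$$\bar g_G=E_\zeta G,\qquad g_G=\log E_\zeta e^{G},\qquad \kappa_G=g_G-\bar g_G\ge0.$$

**2.2. Estimation.** The survival time $U$ follows (1). The censoring time $\tilde U$ is at most $\tau$ and is independent of $U$ given $(Z,X)\in\mathbb R^p\times[0,1]^r$. We observe $n$ independent copies of $(T,\Delta,Z,X)$, where $T=U\wedge\tilde U$ and $\Delta=1(U\le\tilde U)$.

Dropout gives each subject an independent set of masks $\zeta^i$. Full-batch dropout training therefore uses unbiased gradients of

$$F_n(\theta,G)=E_\zeta\,\frac1n\sum_{i=1}^n\Delta_i\Big[\theta^\top Z_i+G(X_i,\zeta^i)-\log\frac1n\sum_{j:T_j\ge T_i}e^{\theta^\top Z_j+G(X_j,\zeta^j)}\Big].\tag{3}$$

Except in Theorem 3.3, $(\hat\theta,\hat G)$ is any maximizer of $F_n$ over $[-D,D]^p\times\mathcal G(\boldsymbol p)$. One exists by compactness. We estimate $g_0$ by $\hat g=g_{\hat G}$, which averages the fitted relative risk over masks.

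## 3. Theoretical results

As in ZMW, call $f$ *composite* if $f=f_q\circ\dots\circ f_0$, where each $f_i$ maps a bounded cube into the domain of the next map, and each component of $f_i$ is an $\alpha_i$-Hölder function of $\tilde d_i$ of its arguments. Its *index* is

$$\beta=\min_i\ \frac{\alpha_i}{\tilde d_i}\prod_{k>i}(\alpha_k\wedge1).$$

Thus $\gamma_n=n^{-\beta/(2\beta+1)}$, and $n\gamma_n^4\to0$ means $\beta>1/2$. We use the following assumptions.

**(A1)** $K_0\le K=O(\log n)$, $D\ge D_0$ is constant, and $M\le p_k\le3M$ for all $k$, where $M$ is an integer with $n^\varepsilon\le M\le n^{1/2-\varepsilon}$ for some $\varepsilon>0$. The constants $K_0,D_0$ are sufficiently large, depending on $\varepsilon$, $\underline\pi$ and the true model.

**(A2)** $Z$ and $g_0$ are bounded, $\mathbb Eg_0(X)=0$, and $g_0(X)$ is not degenerate. The matrix $\mathbb E\operatorname{Var}(Z\mid X)$ is nonsingular, and each coordinate of $X$ has a bounded density. Both $\mathbb P(\Delta=1\mid Z,X)$ and $\mathbb P(T\ge\tau\mid Z,X)$ are bounded away from zero.

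**(B1)** $g_0$ is composite with index $\beta$.

For a function $v$ of the covariates, let $\|v\|_\circ$ be its standard deviation, $\|v\|_\Delta^2=\mathbb E(\Delta v^2)$ and $v_\pm=\max(\pm v,0)$. Define

$$\Omega(f)=\min_{b\in\mathbb R}\big\{\|(f-b)_+\|_\Delta+\|(f-b)_-\|_\Delta\big\},\qquad \Omega_0=\Omega(g_0)>0.$$

By Lemma 1, the criterion (3) is, up to $O(1/n)$, the ordinary log partial likelihood at $(\theta,g_G)$ minus the penalty $n^{-1}\sum_i\Delta_i\kappa_G(X_i)$. The first theorem identifies this penalty at the optimum.

**THEOREM 3.1.** *Assume* (A1), (A2) *and* (B1), *and let*

$$r_n^2=\frac{M^2\log^3n}{n}+\Big(\frac{M}{\log^3n}\Big)^{-4\beta}+\frac{\rho\log^2n}{M^{3/2}}.$$

*There is a constant $C$ such that, with probability tending to one, for all $\boldsymbol p$ in* (A1) *and all maximizers,*

$$\|\hat\theta-\theta_0\|+\|\hat g-g_0\|_\circ\le Cr_n,\qquad \Big|\frac1n\sum_{i=1}^n\Delta_i\kappa_{\hat G}(X_i)-\frac{\rho\,\Omega_0^2}{2m}\Big|\le Cr_n^2.$$

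With $M\asymp\sqrt n\gamma_n$, this gives the rate $\gamma_n$ up to logarithms if $\beta\le3/8$. If $\rho=0$, it does so for every $\beta$, whatever the dropout rates in the other layers.

To state the bias, let $(h_*,g_*)$ minimize $\mathbb E\{\Delta\|Z-h(T)-g(X)\|^2\}$ over all square-integrable $\mathbb R^p$-valued functions with $\mathbb Eg(X)=0$. Put

$$I=\mathbb E[\Delta\{Z-h_*(T)-g_*(X)\}^{\otimes2}].$$

These are the objects in Theorem 3.3 of ZMW, taken with unrestricted nuisance tangent spaces. Section 6.1 shows that they exist and that $I$ is nonsingular.

**(B2)** $g_0(X)$ has a continuous distribution, and each component of $g_*$ is composite with index greater than $3/8$.

Under (B2), let $b_0$ attain the minimum in $\Omega(g_0)$. Then $\mu_0=\|(g_0-b_0)_+\|_\Delta/\Omega_0$ lies in $(0,1)$; see Section 6.1. Define

$$\omega=\frac{(g_0-b_0)_+}{\mu_0}-\frac{(g_0-b_0)_-}{1-\mu_0},\qquad B=I^{-1}\mathbb E\{\Delta\,\omega(X)g_*(X)\}.$$

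**THEOREM 3.2.** *Assume* (A1), (A2) *and* (B1), *with $\beta>3/8$, $\rho>0$ and $M\le n^{1/4-\varepsilon}$.*

(i) *Assume also* (B2). *Draw $\boldsymbol p$ independently of the data and uniformly, either from $\{M,\dots,2M\}^K$ or from its subset where $p_1=\dots=p_{K-1}$. Then*

$$m(\hat\theta-\theta_0)\xrightarrow{p}\rho B.$$

(ii) *For every sequence of width vectors in $\{M,\dots,2M\}^K$, there is $c>0$ such that $\|\hat g-g_0\|_\circ\ge c/m$ with probability tending to one. If moreover $p=1$ and $g_*=\varkappa g_0$ with $\varkappa\ne0$, then*

$$m(\hat\theta-\theta_0)/\varkappa\ge\rho\,\Omega_0^2/I-o_p(1).$$

Part (i) says that (2) holds for all but a vanishing proportion of architectures. The range of $M$ includes $\sqrt n\gamma_n$ exactly when $n\gamma_n^4\to0$. If $B_j\ne0$, any interval that contains $\hat\theta_j$ and has length $O_p(n^{-1/2})$ has coverage tending to zero. By part (ii), $\hat g$ also misses the rate $o_p(n^{-1/4})$ on which the usual debiasing arguments rely.

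The next theorem gives a lower bound under a null hypothesis. It needs no smoothness, no averaging over widths and no global optimization.

**THEOREM 3.3.** *Assume* (A2), *$\rho>0$, $p=1$ and $\theta_0=0$. Suppose that $\tilde U$ is independent of $Z$ given $X$, and that $\mathbb E(Z\mid X)=\varkappa_0+\varkappa g_0(X)$ with $\varkappa\ne0$. Let $K=O(\log n)$, $\max_kp_k=O(n)$ and $s\log^2n=o(\sqrt n)$, with $s\ge1$.*

*Let $\hat G\in\mathcal G(\boldsymbol p)$ be any data-dependent network with at most $s$ nonzero parameters, and suppose that $(\hat\theta,1)$ maximizes $(\theta,a)\mapsto F_n(\theta,a\hat G)$ over $[-D,D]\times[0,1]$. Then, for some $c>0$,*

$$\mathbb P\{|\hat\theta|\ge c/(m\wedge s)\}\to1.$$

*In particular, $\sqrt n|\hat\theta|\to\infty$ in probability.*

The map $(\theta,a)\mapsto F_n(\theta,a\hat G)$ is concave. Hence the optimality condition holds at every local maximizer, and wherever the gradient of $F_n$ in $\theta$ and in the output layer vanishes. The size conditions follow from Assumption (A1) of ZMW together with $n\gamma_n^4\to0$. Their efficiency theorem therefore does not extend to dropout training in their own class of networks.

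## 4. Two designs

**4.1. Confounding by indication.** Let $p=1$ and $\theta_0=0$, and let censoring be independent of $Z$ given $X$. Then $Z$ is independent of $(T,\Delta)$ given $X$, so $g_*=\mathbb E(Z\mid X)-\mathbb EZ$. Suppose that sicker patients are treated more often, in the sense that $g_*$ is a smooth, strictly increasing function of $g_0$. The function $\omega$ is also strictly increasing in $g_0$, and $\mathbb E(\Delta\omega)=0$ by (8) below. Hence $B>0$, and an inert treatment appears harmful.

**4.2. Randomized trials.** In a partially linear regression model, randomization makes the least favorable direction vanish. In the Cox model, an effective treatment becomes correlated with $X$ among the survivors, and the bias persists.

**PROPOSITION 4.1.** *Assume* (A2) *and $p=1$, and let $(Z,\tilde U)$ be independent of $X$. Let $g_0=\eta f$ with $\eta>0$, where $f$ is composite with index greater than $3/8$ and $f(X)$ is continuously distributed. Then* (B2) *holds. As $\eta\to0$ with the rest of the model fixed,*

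$$B=-\frac{\Omega_0^2}{I}\{c_0+O(\eta)\},\qquad c_0=\mathbb E\big\{\Lambda_0(T)\operatorname{Cov}(Z,e^{\theta_0Z}\mid T,\Delta=1)\,\big|\,\Delta=1\big\},$$

*where $\Lambda_0(t)=\int_0^t\lambda_0$ and $c_0$ is evaluated at $\eta=0$.*

The constant $c_0$ has the sign of $\theta_0$. So for every $\theta_0\neq0$ and every sufficiently small fixed $\eta$, dropout biases the hazard ratio toward one and the Wald interval has limiting coverage zero.

## 5. Discussion

The leading bias comes entirely from the last mask. When that mask is removed, Theorem 3.1 restores the rate $\gamma_n$ up to logarithms, with dropout retained everywhere else. We do not claim that the uncorrected maximizer is then efficient.

The exact limit (2) is proved for global maximizers and for almost all width vectors. For a prescribed vector, such as exactly equal widths, we have only the one-sided bounds of Theorems 3.2(ii) and 3.3. The bias results also do not cover networks with many more than $\sqrt n$ parameters, where overfitting may contribute a competing bias, or training that is stopped far from stationarity.

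## 6. Proofs of theorems

**6.1. Notation and preliminaries.** We write $\mathbb P_n$ and $\mathbb P$ for the empirical and true laws, and $\|v\|$ for the $L^2(\mathbb P)$ norm of a function. The constants $c,C$ may change from line to line, and $a\lesssim b$ means $a\le Cb$. By (A2), $\|v\|_\Delta\asymp\|v\|$ for functions of the covariates.

Let $Y(t)=1(T\ge t)$ and $\xi_0=\theta_0^\top Z+g_0$. For a bounded function $\xi$ of $(Z,X)$, put

$$L_n(\xi)=\mathbb P_n\Delta\big[\xi-\log\{\mathbb P_nY(t)e^\xi\}_{t=T}\big],$$

and define $L_0$ in the same way with $\mathbb P$. Let $P_{t,\xi}$ be the covariate law reweighted in proportion to $\mathbb P(T\ge t\mid Z,X)e^\xi$. The directional derivatives of $L_0$ are

$$\dot L_0(\xi)v=\mathbb P\Delta(v-P_{T,\xi}v),\qquad \ddot L_0(\xi)(u,v)=-\mathbb P\Delta\operatorname{Cov}_{T,\xi}(u,v).$$

Those of $L_n$ are the empirical analogues. All of them vanish on constants.

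Since $P_{t,\xi_0}$ is the covariate law given $T=t$ and $\Delta=1$, we have $\dot L_0(\xi_0)=0$. Put $\langle u,v\rangle=-\ddot L_0(\xi_0)(u,v)$ and $d=\|\xi-\xi_0\|_\circ$. For uniformly bounded $\xi$, the density of $P_{t,\xi}$ with respect to the covariate law is bounded above and below. Hence

$$-\ddot L_0(\xi)(v,v)\asymp\|v\|_\circ^2,\qquad L_0(\xi_0)-L_0(\xi)\asymp d^2,\tag{4}$$

$$|\dot L_0(\xi)v|\lesssim d\|v\|_\circ,\qquad \dot L_0(\xi)(\xi-\xi_0)\le-cd^2.\tag{5}$$

The third derivative of $L_0$ is, up to sign, an average of third central moments, so

$$\dot L_0(\xi)v=-\langle\xi-\xi_0,v\rangle+O(\|v\|_\infty d^2).\tag{6}$$

If $\xi=\theta^\top Z+g(X)$, nonsingularity of $\mathbb E\operatorname{Var}(Z\mid X)$ gives $d\asymp\|\theta-\theta_0\|+\|g-g_0\|_\circ$.

Minimizing first over $h$ shows that $g_*$ is the componentwise projection of $Z$ onto the mean-zero functions of $X$ in the inner product $\langle\cdot,\cdot\rangle$. By (4) the projection exists, $I$ is nonsingular, and

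$$\langle u,Z-g_*\rangle=0\ \text{ for all }u=u(X),\qquad \langle Z-g_*,Z^\top\rangle=I.\tag{7}$$

Finally, assume (B2), and let $\underline b$ be the essential infimum of $g_0(X)$. The function $b\mapsto\|(g_0-b)_+\|_\Delta$ has a strictly negative derivative at every $b\le\underline b$. Since there is no atom, $\|(g_0-\underline b-t)_-\|_\Delta=o(t)$ as $t\downarrow0$. Thus $b_0>\underline b$. The same argument applies at the essential supremum, so $0<\mu_0<1$. The first-order condition for $b_0$ gives

$$\mathbb E(\Delta\omega)=0,\qquad\text{and hence}\qquad \mathbb E(\Delta\omega g_0)=\Omega_0^2.\tag{8}$$

Directly from the definition, $\|\omega\|_\Delta=\sqrt2\,\Omega_0$.

Below we work on the event of Lemma 1, whose probability tends to one.

**6.2. Proof of Theorem 3.1.** All the networks in (A1) embed in one architecture with $O(M^2\log n)$ parameters. Lemma 1 therefore applies with $\delta_n^2\asymp M^2\log^3n/n$. Take any $(\theta,G)$, and set $\xi=\theta^\top Z+g_G$ and $\Pi=\mathbb P_n\Delta\kappa_G$. Integrating (A.1) from $\xi_0$ to $\xi$ gives

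$$|(L_n-L_0)(\xi)-(L_n-L_0)(\xi_0)|\lesssim\delta_n(d+\delta_n).\tag{9}$$

We first bound $\Pi$ from below. Let $\Omega_n$ be the empirical version of $\Omega$. Applying (A.1) to $(\bar g_G-b)_\pm^2$ for $|b|\le D$ shows that $|\Omega_n(\bar g_G)-\Omega(\bar g_G)|\lesssim\delta_n$. Also $|\Omega(f)-\Omega(f')|\le2\|f-f'\|_\circ$, so

$$\Omega(\bar g_G)\ge\Omega_0-C(d+\|\kappa_G\|).\tag{10}$$

Since $0\le\kappa_G\le2D$, we have $\|\kappa_G\|^2\lesssim\mathbb P\Delta\kappa_G$. Then (A.1) yields

$$\|\kappa_G\|^2\lesssim\mathbb P\Delta\kappa_G\le2\Pi+C\delta_n^2.\tag{11}$$

If $\Pi\le\rho\Omega_0^2/(2m)$, it follows that $\|\kappa_G\|\lesssim M^{-1/2}+\delta_n$, and Lemma 2 gives

$$\Pi\ge\frac{\rho\Omega_0^2}{2m}-\frac{C\rho}{M}(d+\delta_n+M^{-1/2}).$$

In the opposite case this bound is trivial. Combining it with (4), (9) and (A.2), we obtain

$$F_n(\theta,G)-L_n(\xi_0)+\frac{\rho\Omega_0^2}{2m}\le-cd^2+Cr_n^2.\tag{12}$$

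Now take $\theta=\theta_0$ and the network $G^\circ$ of Lemma 4(a). For this pair $d\lesssim r_n$. By (A.1), its penalty is at most $\rho\Omega_0^2/(2m)+Cr_n^2$. By (4) and (9), the left side of (12) is then at least $-Cr_n^2$. Every maximizer therefore has $d\lesssim r_n$, and

$$V(\boldsymbol p):=\max_{[-D,D]^p\times\mathcal G(\boldsymbol p)}F_n-L_n(\xi_0)+\frac{\rho\Omega_0^2}{2p_K}\qquad\text{satisfies}\qquad|V(\boldsymbol p)|\lesssim r_n^2.\tag{13}$$

At a maximizer, (4) and (9) also give $|L_n(\xi)-L_n(\xi_0)|\lesssim r_n^2$. The assertion about the penalty now follows from (13) and (A.2). $\square$

**6.3. Proof of Theorem 3.2.** The hypotheses give $\delta_n=o(1/M)$ and $r_n\lesssim M^{-3/4}\log n$. Write $\hat\xi=\hat\theta^\top Z+\hat g$ and $\hat\kappa=\kappa_{\hat G}$. Theorem 3.1, (11) and (A.1) imply

$$m\,\mathbb P\Delta\hat\kappa=\rho\Omega_0^2/2+o(1),\qquad \|\hat\kappa\|+\|\bar g_{\hat G}-g_0\|_\circ\lesssim M^{-1/2}.\tag{14}$$

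All remainders below are uniform over $\boldsymbol p\in\{M,\dots,2M\}^K$ and over maximizers.

*Step 1: reduction to one score.* The estimate $\hat\theta$ is interior. Comparing it with coordinatewise perturbations of size $n^{-1/2}$, and using (A.2) and the boundedness of $\ddot L_n$, gives $\dot L_n(\hat\xi)Z=O(n^{-1/2})$. Thus $\dot L_0(\hat\xi)Z=o(1/m)$ by (A.1). When $g_*$ is bounded, (6) and (7) give $\dot L_0(\hat\xi)(Z-g_*)=-I(\hat\theta-\theta_0)+O(r_n^2)$. Hence

$$I(\hat\theta-\theta_0)=\dot L_0(\hat\xi)g_*+o(1/m).\tag{15}$$

*Step 2: rescaling the fitted network.* For $0\le a\le2$, the derivative $\partial_a^2\kappa_{a\hat G}$ is the variance of $\hat G$ under a bounded exponential tilt of the masks. It is therefore comparable to $\operatorname{Var}_\zeta\hat G$, and so is $\hat\kappa$. In particular,

$$0\le\partial_a\kappa_{a\hat G}\le C\hat\kappa,\qquad 0\le\partial_a^2\kappa_{a\hat G}\le C\hat\kappa.\tag{16}$$

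Let $\phi(a)=m\,\mathbb P\Delta\kappa_{a\hat G}-\rho a^2\Omega_0^2/2$. Lemma 2 applied to $a\hat G$, together with (14), shows that $\phi\ge-o(1)$ on $[0,2]$. By (14) and (16), $\phi(1)=o(1)$ and $|\phi''|\le C$. Taylor expansion of $\phi(1\pm t)$ gives $|\phi'(1)|\le Ct+o(1)/t$ for each $t\in(0,1]$, so $\phi'(1)=o(1)$. For fixed $k>0$ and $\alpha=k/m$, we conclude that

$$m^2\,\mathbb P\Delta\{\hat\kappa-\kappa_{(1-\alpha)\hat G}\}=k\rho\Omega_0^2+o(1).\tag{17}$$

*Step 3: mixing in a second network.* Let $G'$ be zero, or a network in a class $\mathcal G(\boldsymbol p')$ of depth $K$ and widths at most $M$. Suppose that $\|\bar g_{G'}-f\|_\circ\lesssim M^{-1/4-c}$ for a bounded function $f$. Place $\hat G$ and $G'$ side by side, and form

$$G^+=(1-\alpha)\hat G+\alpha G'.$$

The parameters of $G^+$ lie in $[-1,1]$, and $|G^+|\le D$. The two blocks have independent masks, so

$$\kappa_{G^+}=\kappa_{(1-\alpha)\hat G}+\tfrac12\alpha^2\operatorname{Var}_\zeta G'+O(\alpha^3).\tag{18}$$

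Write $g_{G^+}-\hat g=\alpha v$, where

$$v=\bar g_{G'}-\bar g_{\hat G}+(\kappa_{G^+}-\hat\kappa)/\alpha.$$

By (16) and (18), the last term is at most $C(\hat\kappa+\alpha)$ in absolute value. Thus both this term and $v$ are admissible in Lemma 1. By (14), $\|v-(f-g_0)\|_\circ\lesssim M^{-1/4-c}$ for some $c>0$. Then (5) gives

$$\dot L_0(\hat\xi)v=\dot L_0(\hat\xi)(f-g_0)+O(r_nM^{-1/4-c})=\dot L_0(\hat\xi)(f-g_0)+o(1/m).$$

By (A.1), replacing the increments of $L_n$ and of the penalty by their population versions costs $O(\alpha\delta_n)=o(m^{-2})$. Using (A.2), (4), (17) and (18), we find

$$\begin{aligned}m^2\{F_n(\hat\theta,G^+)-F_n(\hat\theta,\hat G)\}\ge{}&km\,\dot L_0(\hat\xi)(f-g_0)-Ck^2\|f-g_0\|_\circ^2\\&+k\rho\Omega_0^2-\tfrac12k^2\,\mathbb P\Delta\operatorname{Var}_\zeta G'-o(1).\end{aligned}\tag{19}$$

Here $C$ does not depend on $k$, although the remainder may.

*Step 4: proof of* (ii). Take $G'=0$ and $f=0$. Then $G^+\in\mathcal G(\boldsymbol p)$, so the left side of (19) is nonpositive. Dividing by $k$, and letting $k\downarrow0$ after $n\to\infty$, we obtain

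$$m\,\dot L_0(\hat\xi)g_0\ge\rho\Omega_0^2-o(1).$$

With (15), this proves the assertion about $\hat\theta$. With (5), it gives $\|\hat\xi-\xi_0\|_\circ\gtrsim1/m$. Finally, (6) and $\dot L_0(\hat\xi)Z=o(1/m)$ imply $\|\hat\theta-\theta_0\|\lesssim\|\hat g-g_0\|_\circ+o(1/m)$. Hence $\|\hat g-g_0\|_\circ\gtrsim1/m$.

*Step 5: the gain from widening.* Assume (B2). Fix a coordinate $j$, a large integer $k$ and a number $|t|\le1$. Put

$$w=\lceil M^{1/3}\rceil,\qquad \boldsymbol p'=(w,\dots,w,k),\qquad f=g_0+(t/k)g_{*j}-b_0.$$

Let $G'\in\mathcal G(\boldsymbol p')$ be given by Lemma 4(b), with $k_+=\lfloor k\mu_0\rfloor$ and $k_-=k-k_+$. Both indices exceed $3/8$, so its approximation error is $O(M^{-1/4-c})$ and Step 3 applies. Consider

$$\Phi(\nu,\mu)=\frac{\|(g_0+\nu g_{*j}-b_0)_+\|_\Delta^2}{\mu}+\frac{\|(g_0+\nu g_{*j}-b_0)_-\|_\Delta^2}{1-\mu}.$$

This function has a Lipschitz gradient near $(0,\mu_0)$. At that point $\Phi=\Omega_0^2$, $\partial_\mu\Phi=0$ and $\partial_\nu\Phi=2(IB)_j$. Lemma 4(b) therefore gives

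$$\tfrac12k^2\,\mathbb P\Delta\operatorname{Var}_\zeta G'\le\tfrac12k\rho\,\Phi(t/k,k_+/k)+o(1)\le\tfrac12k\rho\Omega_0^2+\rho t(IB)_j+C/k+o(1).$$

The network $G^+$ belongs to $\mathcal G(\boldsymbol p+\boldsymbol p')$. When $\boldsymbol p$ is replaced by $\boldsymbol p+\boldsymbol p'$, the last term in the definition of $V$ changes by $-\{k\rho\Omega_0^2/2+o(1)\}/m^2$. Substituting in (19), the three multiples of $k\rho\Omega_0^2$ cancel. With $\Xi(\boldsymbol p)=m\dot L_0(\hat\xi)g_{*j}-\rho(IB)_j$, we are left with

$$m^2\{V(\boldsymbol p+\boldsymbol p')-V(\boldsymbol p)\}\ge t\,\Xi(\boldsymbol p)-Ct^2-C/k-o(1).$$

This holds uniformly in $|t|\le1$. Optimizing over $t$ and using $M\le m\le2M$ gives

$$M^2\{V(\boldsymbol p+\boldsymbol p')-V(\boldsymbol p)\}\ge c\{\Xi(\boldsymbol p)^2\wedge1\}-C/k-o(1),\tag{20}$$

with $c$ and $C$ independent of $k$.

*Step 6: averaging over widths.* Hold the data fixed, and let $E_{\boldsymbol p}$ average over $\boldsymbol p$. Under either sampling scheme, the laws of $\boldsymbol p$ and $\boldsymbol p+\boldsymbol p'$ are within $Kw/M$ in total variation for large $n$. By (13),

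$$M^2\big|E_{\boldsymbol p}\{V(\boldsymbol p+\boldsymbol p')-V(\boldsymbol p)\}\big|\lesssim MKw\,r_n^2\lesssim M^{-1/6}\log^3n\to0.$$

Averaging (20) gives $E_{\boldsymbol p}(\Xi^2\wedge1)\le C/k+o(1)$. Since $k$ is arbitrary, $\Xi(\boldsymbol p)\to0$ in probability. This holds for every $j$, and (15) proves (i). $\square$

**6.4. Proof of Theorem 3.3.** Lemma 1 now applies with $\delta_n^2=o(n^{-1/2})$. We may assume $|\hat\theta|\le D/2$, since otherwise the conclusion is immediate. Define $\hat\xi$ and $\hat\kappa$ as above, and let $d=\|\hat\xi-g_0\|_\circ$ and $\dot\kappa=\partial_a\kappa_{a\hat G}|_{a=1}$. Compare $(\hat\theta,1)$ with $(\hat\theta\pm n^{-1/2},1)$ and with $(\hat\theta,1-n^{-1/2})$. By (A.2),

$$\dot L_n(\hat\xi)Z=O(n^{-1/2}),\qquad \dot L_n(\hat\xi)(\bar g_{\hat G}+\dot\kappa)\ge\mathbb P_n\Delta\dot\kappa-Cn^{-1/2}.\tag{21}$$

Convexity in $a$ gives $\dot\kappa\ge\hat\kappa$. Also $\dot L_n(\hat\xi)v\le\mathbb P_n\Delta v$ for every $v\ge0$. Using this with $v=\dot\kappa-\hat\kappa$ in (21), we obtain

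$$\dot L_n(\hat\xi)\hat\xi\ge\mathbb P_n\Delta\hat\kappa-Cn^{-1/2}.$$

By (5) and (A.1), $\dot L_n(\hat\xi)(\hat\xi-g_0)\le-cd^2+C\delta_n^2$. Subtracting, and using (11), gives

$$\dot L_n(\hat\xi)g_0\ge c(\mathbb P\Delta\hat\kappa+d^2)-Cn^{-1/2}.\tag{22}$$

Let $\tilde Z=Z-\mathbb E(Z\mid X)$. By (21), $\dot L_n(\hat\xi)\tilde Z=-\varkappa\dot L_n(\hat\xi)g_0+O(n^{-1/2})$. On the other hand, integrating the second-derivative bound in (A.1) gives

$$\dot L_n(\hat\xi)\tilde Z=\dot L_0(\hat\xi)\tilde Z+\dot L_n(\xi_0)\tilde Z+O\{\delta_n(d+\delta_n)\}.$$

The Cox score $\dot L_n(\xi_0)\tilde Z$ is a martingale integral with variance $O(1/n)$. Since $Z$ is independent of $(T,\Delta)$ given $X$, we have $\dot L_0(g)\tilde Z=0$ for every bounded $g=g(X)$. Hence $|\dot L_0(\hat\xi)\tilde Z|\lesssim|\hat\theta|$ by (4). Combining these facts with (22), and absorbing $\delta_nd$ into $cd^2+C\delta_n^2$, we get

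$$|\hat\theta|\ge c(\mathbb P\Delta\hat\kappa+d^2)-O_p(n^{-1/2}).$$

If $\mathbb P\Delta\hat\kappa+d^2$ is below a small constant, (10) and (11) give $\Omega(\bar g_{\hat G})\ge\Omega_0/2$. Lemma 2 then gives $\mathbb P\Delta\hat\kappa\gtrsim1/(m\wedge s)$. So in all cases $\mathbb P\Delta\hat\kappa+d^2\gtrsim1/(m\wedge s)$, which dominates $n^{-1/2}$. $\square$

**6.5. Proof of Proposition 4.1.** The normal equation for $g_*$ reads $g_*(x)=\mathbb E\{Z-h_*(T)\mid X=x,\Delta=1\}$. By independence, this equals $\chi(g_0(x))$, where

$$\chi(y)=\frac{\int\{z-h_*(t)\}\exp\{-\Lambda_0(t)e^{\theta_0z+y}\}\,d\Gamma}{\int\exp\{-\Lambda_0(t)e^{\theta_0z+y}\}\,d\Gamma}$$

and $d\Gamma=e^{\theta_0z}\mathbb P(\tilde U\ge t\mid Z=z)\,d\Lambda_0(t)\,dP_Z(z)$ is a finite measure. The function $\chi$ is infinitely differentiable. Thus $g_*$ is composite with the index of $f$, and (B2) holds.

Let $P_t^0$ be the law of $Z$ given $T=t$ and $\Delta=1$ when $\eta=0$. Uniformly in $(t,z,x)$, the density of $P_{t,\xi_0}$ with respect to $P_t^0\otimes P_X$ is

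$$1+\eta f(x)\{1-\Lambda_0(t)e^{\theta_0z}\}+O(\eta^2).$$

For every mean-zero $u=u(X)$, it follows that

$$\langle Z,u\rangle=-\eta c_0\,\mathbb P(\Delta=1)\,\mathbb E(fu)+O(\eta^2\|u\|),\qquad \langle g_0,u\rangle=\eta\,\mathbb P(\Delta=1)\,\mathbb E(fu)+O(\eta^2\|u\|).$$

By (7), $\langle g_*+c_0g_0,u\rangle=O(\eta^2\|u\|)$. Taking $u=g_*+c_0g_0$ and using (4) gives $\|g_*+c_0g_0\|=O(\eta^2)$. Since $\|\omega\|_\Delta\asymp\Omega_0\asymp\eta$, (8) yields $IB=-c_0\Omega_0^2+O(\eta^3)$. $\square$

## Appendix: Key lemmas

For the first lemma, consider the networks in a class $\mathcal G(\boldsymbol p)$ that have at most $s$ nonzero parameters, where $K=O(\log n)$ and $\max_kp_k=O(n)$. Fix a large constant $C_0$. Call a function *admissible* if it is bounded by $C_0$ and is obtained by at most $C_0$ sums, products and positive parts from the following:

- constants in $[-n,n]$;
- the coordinates of $Z$ and the function $g_0$;
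- the functions $\bar g_G$ and $\kappa_G$ for such networks $G$.

**LEMMA 1.** *Assume* (A2) *and let $\delta_n^2=s\log^2n/n$. With probability tending to one, for all admissible $\xi,u,v$,*

$$|(\mathbb P_n-\mathbb P)\Delta v|+|(\dot L_n-\dot L_0)(\xi)v|+|(\ddot L_n-\ddot L_0)(\xi)(u,v)|\lesssim\delta_n(\|v\|+\delta_n).\tag{A.1}$$

*For the last two terms, $\|v\|$ may be replaced by $\|v\|_\circ$. On the same event, uniformly in $\theta\in[-D,D]^p$ and $G$,*

$$F_n(\theta,G)=L_n(\theta^\top Z+g_G)-\mathbb P_n\Delta\kappa_G+O(1/n).\tag{A.2}$$

*Proof.* Uniformly over inputs and masks, the output of a network is Lipschitz in its parameters with constant $(Cn)^{K+2}=\exp\{O(\log^2n)\}$. There are $\exp\{O(s\log n)\}$ sparsity patterns. The admissible functions therefore have a sup-norm $1/n$-net of log-cardinality $O(n\delta_n^2)$. The indicators $Y(t)$ are covered by $O(n)$ brackets of $L^1$ size $1/n$.

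Bernstein's inequality and a union bound give $|(\mathbb P_n-\mathbb P)h|\lesssim\delta_n(\|h\|+\delta_n)$ simultaneously for all $h$ of the forms

$$\Delta v,\qquad Y(t)e^\xi v,\qquad Y(t)e^\xi uv,\qquad \Delta P_{T,\xi}v,\qquad \Delta\operatorname{Cov}_{T,\xi}(u,v).$$

Each of these has $\|h\|\lesssim\|v\|$. With probability tending to one, $\mathbb P_nY(\tau)\ge c$, so all risk-set denominators are bounded below. The empirical risk-set means of $v$ and $uv$ are then within $C\delta_n(\|v\|+\delta_n)$ of their population values, uniformly in $t$. The mean of $u$ is within $C\delta_n$, and $|P_{t,\xi}v|\lesssim\|v\|$. Substitution in the formulas for the derivatives proves (A.1). Centering $v$ gives the version with $\|v\|_\circ$.

For (A.2), let $S$ be one of the normalized risk-set sums in (3). It is bounded above and below, and $\operatorname{Var}_\zeta S=O(1/n)$ because the subjects have independent masks. Hence $E_\zeta\log S=\log E_\zeta S+O(1/n)$, which gives the claim. $\square$

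Conditionally on the first $K-1$ masks, a network has the form $G=b+\sum_j\zeta_{Kj}u_j$, where $u_j$ has the sign of the $j$th output weight. With $\psi(u)=\log E\exp\{(\zeta_{K1}-1)u\}$,

$$\kappa_G=\log E_\zeta\exp\Big\{b+\sum_ju_j+\sum_j\psi(u_j)\Big\}-\bar g_G.\tag{A.3}$$

We have $\psi(0)=\psi'(0)=0$, $\psi''(0)=\rho$ and $|\psi'''|\le\psi''/\pi_K$. Therefore

$$\tfrac12\rho u^2e^{-|u|/\pi_K}\le\psi(u)\le\tfrac12\rho u^2e^{|u|/\pi_K}.\tag{A.4}$$

**LEMMA 2.** *If $|G|\le2D$ and $G$ has at most $m$ nonzero output weights, then*

$$\mathbb P\Delta\kappa_G\ge\frac{\rho\,\Omega^2(\bar g_G)}{2(m+C)}.$$

*The same inequality holds with $\mathbb P_n$ and $\Omega_n$.*

*Proof.* We may assume $\rho>0$. Let $m_\pm$ count the positive and negative output weights, and let $S_\pm$ be the corresponding sums of $|u_j|$. Comparing a mask that keeps just one of these groups with the mask that keeps nothing shows that $S_\pm\le4D$. By (A.4) and the Cauchy–Schwarz inequality,

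$$\sum_j\psi(u_j)\ge\frac\rho2\sum_j\frac{u_j^2}{1+C|u_j|}\ge\frac\rho2\sum_\pm\frac{S_\pm^2}{m_\pm+C'}.$$

Jensen's inequality in (A.3) gives $\kappa_G\ge E_\zeta\sum_j\psi(u_j)$. Since $E_\zeta S_\pm\ge(\bar g_G-b)_\pm$,

$$\kappa_G\ge\frac\rho2\sum_\pm\frac{(\bar g_G-b)_\pm^2}{m_\pm+C'}.$$

Multiply by $\Delta$, integrate, and use $x^2/a+y^2/a'\ge(x+y)^2/(a+a')$. $\square$

In the last two lemmas, (A2) holds and $K,D$ are as in (A1). We take $f=f_1+\nu f_2-b$, where $f_1,f_2$ are fixed composite functions with indices at least $\beta$, $|\nu|\le1$, and $b$ is fixed. For $n^{\varepsilon/3}\le N\le n$, put $a_N=(N/\log^3n)^{-2\beta}$. All bounds are uniform in $\nu$. The next lemma combines replicated gates (von Neumann (1956)) with the classical row-and-column implementation of a table.

**LEMMA 3.** *There are a constant $H$, an integer $\ell=O(\log n)$ and a function $f^\circ$ such that $\|f^\circ-f\|_\infty\lesssim a_N$ and*

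$$f^\circ_\pm=H\sum_{l=1}^\ell2^{-l}e_l^\pm,\qquad e_l^\pm(x)\in\{0,1\}.$$

*Moreover, there are $K-1$ hidden layers of width at most $N$, with parameters in $[-1,1]$, that have the following properties. The last layer consists of $4\ell$ groups of $\lfloor N/(4\ell)\rfloor$ units, whose values before masking always lie in $[0,1]$. For $x$ outside a set of probability $O(n^{-4})$, with probability at least $1-n^{-4}$ over the earlier masks, all units in the respective groups equal $e_l^\pm(x)$ and $1-e_l^\pm(x)$.*

*Proof. Gates.* Represent each bit by $R=\lceil C\log n\rceil$ copies. Consider the unit $\sigma(1-\Sigma)$, where $\Sigma$ is the sum of the masked copies of any collection of bits. It always lies in $[0,1]$. It computes the NOR of those bits, provided that at least one copy of each survives. A given bit loses all its copies with probability at most $(1-\underline\pi)^R$. A bit and its complement are carried to the next layer by negating each other.

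*Tables.* Let $J\asymp N/\log^3n$ be a power of two. Any map from $2\log_2J$ bits to $O(\log n)$ bits can be computed in bounded depth, as follows. Split the input into a row index and a column index. Compute the indicator of each row and of each column with one NOR gate. For column $j$ and output position $l$, take the NOR of the indicators of all other columns and of those rows $i$ whose table entry $(i,j)$ has a zero in position $l$. This gate equals one exactly when the column is $j$ and the required output bit is one. A NOR over $j$ and a negation give that bit. The width used is $O(JR\log n)=o(N)$.

*Digits of the input.* Let $Q\asymp N^{1/8}$ be a power of two, and let $S$ be a large constant integer. Exclude those $x$ that have a coordinate within $n^{-S-4}$ of a multiple of $Q^{-S}$. By (A2), the excluded set has probability $O(n^{-4})$.

We find the first $S$ base-$Q$ digits $d_1,\dots,d_S$ of a coordinate, again denoted by $x$, in succession. Suppose that the indicators $1(d_h=d)$ are available for $h<i$. For $1\le j<Q$, put

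$$y_j=\sigma\Big\{x+\sum_{h<i}\sum_{d=0}^{Q-1}(Q-1-d)Q^{-h}1(d_h=d)-(1-Q^{1-i})-jQ^{-i}\Big\}.$$

Then $y_j=0$ if $d_i<j$, and $y_j\ge n^{-S-4}$ otherwise. Make $R$ copies of this unit. Each reads its own copy of every indicator and has its own path carrying $x$ from the input. The weights are multiplied by the retention probabilities to undo the scaling of the masks.

All these weights are nonnegative, so dropping an input can only decrease a copy. A copy is exact and survives whenever a bounded number of specified units survive, and these sets of units are disjoint across copies. Except with probability $(1-c)^R$, the sum of the masked copies is therefore zero if $y_j=0$ and at least $y_j$ otherwise.

Pass this sum through successive groups of $Q$ units, each unit summing the preceding group. If at least $\underline\pi Q/2$ units survive in each group, every layer multiplies the value by at least $\underline\pi Q/2$. After a bounded number of layers the value is zero or at least one, and a NOR gate returns $1(d_i<j)$. Another $O(Q)$ gates give the indicators and the bits of $d_i$. The width used is $O(Q^2+QR)=o(N)$.

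*Evaluation.* Use fixed-point numbers with $S$ fractional base-$Q$ digits. Schoolbook addition, multiplication and comparison require a bounded number of tables, each with at most three digits as input.

Consider a component function at level $i$ of a composition. Clip its computed arguments to its domain. Their leading bits, at most $2\log_2J$ in all, identify a cube of side $O(J^{-2/\tilde d_i})$. Look up the rounded coefficients of a Taylor polynomial for that cube, and evaluate the polynomial. An error $e$ in the arguments produces an error of at most

$$C\{(e+Q^{-S})^{\alpha_i\wedge1}+J^{-2\alpha_i/\tilde d_i}\}.$$

For $S$ large, iterating this bound gives total error $O(J^{-2\beta})=O(a_N)$. Evaluate $f_1$ and $f_2$ in this way, form $f^\circ$, and extract the bits of its positive and negative parts. Take $H$ to be a power of two exceeding $\|f^\circ\|_\infty$.

The depth used so far is bounded. Carry the bits forward and replicate them in layer $K-1$. For fixed $x$, all the survival conditions above are events concerning the masks alone, and there are polynomially many of them. When the constant in $R$ is large, Hoeffding's inequality and a union bound show that they hold together with probability at least $1-n^{-4}$. On that event, induction over the layers shows that every bit is correct. $\square$

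**LEMMA 4.** (a) *Assume* (B1). *For every $\boldsymbol p$ in* (A1), *there is $G^\circ\in\mathcal G(\boldsymbol p)$ with*

$$\|\bar g_{G^\circ}-g_0\|_\circ\lesssim a_M+n^{-2},\qquad \|\kappa_{G^\circ}\|\lesssim\rho/M+n^{-2},$$

$$\mathbb P\Delta\kappa_{G^\circ}\le\frac{\rho\Omega_0^2}{2m}+C\Big(\frac{\rho a_M}{M}+\frac{\rho\log^2n}{M^{3/2}}+n^{-4}\Big).$$

(b) *For fixed integers $k_\pm\ge H$, there is $G'\in\mathcal G((N,\dots,N,k_++k_-))$ with*

$$\|\bar g_{G'}-f\|\lesssim a_N+n^{-2},\qquad \mathbb P\Delta\operatorname{Var}_\zeta G'\le\rho\sum_\pm\frac{\|f_\pm\|_\Delta^2}{k_\pm}+o(1).$$

*Proof.* Start from the layers of Lemma 3. Let $A_l^\pm$ be the average of the masked units representing $e_l^\pm$, and let $\Sigma_l^\pm$ be the sum of the masked units representing $1-e_l^\pm$. Put $\eta_N=C\log n/\sqrt N$.

Call the first $K-1$ masks *good* if the bits are correct and the average mask in each of the $4\ell$ groups is within $\eta_N$ of one. For $x$ outside the excluded set, Hoeffding's inequality shows that the masks are good with probability $1-O(n^{-4})$. Both networks below have output bias zero and are bounded by $2H/\underline\pi^2$ for all inputs and masks. Exceptional inputs and masks thus contribute $O(n^{-4})$ to integrals and $O(n^{-2})$ to norms.

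(b) For each sign, use $k_\pm$ last-layer units with value $\sum_l2^{-l}A_l^\pm$ and output weight $\pm H/k_\pm$. When the bits are correct, the mean of the output over the last two masks is exactly $f^\circ$. For good masks, each of these units has $u_j=\pm f^\circ_\pm\{1+O(\eta_N)\}/k_\pm$. The claim follows from

$$\operatorname{Var}_\zeta G'=\operatorname{Var}_\zeta\Big(\sum_ju_j\Big)+\rho E_\zeta\sum_ju_j^2.$$

(a) Take $N=M$ and $f=g_0-b$, where $b$ attains $\Omega(g_0)$. Put

$$m_0=\lceil\sqrt M\rceil,\qquad m'=m-(2\ell+2)m_0-2,\qquad m_\pm=m_0+\Big\lceil\frac{m'\|f_\pm^\circ\|_\Delta}{\|f_+^\circ\|_\Delta+\|f_-^\circ\|_\Delta}\Big\rceil.$$

For each sign, the last layer has two kinds of units:

- $m_\pm$ main units, each with value $\sum_l2^{-l}A_l^\pm$ and output weight $\pm(1-\eta_M)H/m_\pm$;
- for each $l$, $m_0$ correcting units, each with value $\sigma\{1-(1-\eta_M)A_l^\pm-\Sigma_l^\pm\}$ and output weight $\pm H2^{-l}/m_0$.

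This uses at most $m$ units. For good masks, a correcting unit equals $e_l^\pm-(1-\eta_M)A_l^\pm$, which lies in $[0,2\eta_M]$. The noise of layer $K-1$ therefore cancels exactly:

$$\sum_ju_j=H\sum_l2^{-l}(e_l^+-e_l^-)=f^\circ.$$

A main unit has $|u_j|\le f^\circ_\pm/m_\pm\lesssim M^{-1/2}$. The correcting units together have $\sum u_j^2\lesssim\eta_M^2/m_0\lesssim M^{-3/2}\log^2n$. By (A.3) and (A.4), for $x$ outside the excluded set,

$$\kappa_{G^\circ}\le\frac\rho2(1+CM^{-1/2})\sum_\pm\frac{(f_\pm^\circ)^2}{m_\pm}+\frac{C\rho\log^2n}{M^{3/2}}+Cn^{-4}.$$

The choice of $m_\pm$ gives $\|f_\pm^\circ\|_\Delta/m_\pm\lesssim1/M$, which proves the bound on $\|\kappa_{G^\circ}\|$. It also gives

$$\sum_\pm\frac{\|f_\pm^\circ\|_\Delta^2}{m_\pm}\le\frac{(\Omega_0+Ca_M)^2}{m'}.$$

Since $1/m'=1/m+O(M^{-3/2}\log n)$, the last assertion follows. $\square$
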